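# When Does the Convergence Rate of Gradient Descent Certify a Symmetric Matrix Completion?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent for rank-$r$ symmetric matrix completion has an exact local rate $\rho(H)$, computed by Vu and Raich. The condition $\rho(H)<1$ makes a solution attracting, but it does not exclude a second solution far away. This paper asks whether a fast enough rate does. We show that $1/3$ is the best possible rate, up to an explicit diagonal correction. Under two conditions on how the rows are spread, a rate of at most $1/3+c/r$ forces the solution to be the only matrix of rank at most $r$ that fits the data. No randomness or genericity is assumed, and competing matrices may have any norm and coherence. The order $1/r$ is sharp: under the same conditions, gradient descent can converge at rate at most $1/3+10/r$ to a matrix that is wrong in every unobserved entry. For ill-conditioned matrices, we prove a companion result for near-isometry of the sampling operator on the tangent space, again with sharp order $1/r$.

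## 1. Introduction

In matrix completion, a low-rank matrix must be reconstructed from some of its entries. Once an algorithm has fitted the observations, one still needs to know that no other matrix of the same rank fits them.

Two lines of work address this. The first uses spectral information. Candès and Recht [2] combine near-isometry on the tangent space with a dual certificate built from random samples. Deterministic versions assume incoherence and a spectral gap of the sampling graph [3, 4, 5]. These results identify the minimizer of the nuclear norm. Similarly, for random samples, [6] excludes low-rank competitors whose Frobenius norm is no larger than that of the target. The second line is algebraic and treats generic matrices [7, 8]. The closest result to ours is due to Jackson, Jordán and Tanigawa [9]: a generic completion is globally unique if it stays locally unique after any one index is deleted. For bar frameworks, this kind of redundancy follows from an eigenvalue bound [10].

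These guarantees have two limitations as tests of a computed solution. First, a norm comparison leaves open a low-rank competitor of larger norm. Second, a generic statement need not hold at the matrix in hand, which may have structured entries. The conditions of Shapiro, Xie and Zhang [11] and of Vu and Raich [1] apply to every matrix, but their conclusions are local.

The formula in [1] gives an exact rate for every matrix and sampling set. This makes it possible to ask: *how fast can gradient descent converge to a wrong completion?* For well-spread matrices of large rank, we show that the answer is $1/3+\Theta(1/r)$. To our knowledge, this is the first criterion for global uniqueness in terms of the convergence rate.

## 2. Gradient Descent for Matrix Completion

***Notations.*** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The submatrix of $E$ with rows $R$ and columns $Q$ is $E[R,Q]$. Constants in $O(\cdot)$ are absolute. The $j$th leverage score of a subspace $V\subseteq\mathbb R^n$ is $\max\{z_j^2: z\in V,\ |z|\le1\}$. It equals the squared norm of row $j$ of an orthonormal basis of $V$.

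Let $M=U\Lambda U^\top$ be an $n\times n$ positive semidefinite (PSD) matrix of rank $r$, with $U^\top U=I_r$ and nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. Put $X=U\Lambda^{1/2}$, and let $x_i$ and $u_i$ be the rows of $X$ and $U$. Define
$$\ell_i=|u_i|^2,\qquad \ell(I)=\sum_{i\in I}\ell_i,\qquad u_i=\sqrt{\ell_i}\,v_i,\qquad t_{ij}=v_i\cdot v_j,$$
where $v_i$ is a unit vector, chosen arbitrarily if $\ell_i=0$. Then $\sum_i\ell_i=\sum_{i,j}\ell_i\ell_jt_{ij}^2=r$.

The sampling set $\Omega$ is symmetric, and $\mathcal P_\Omega$ sets entries outside $\Omega$ to zero. With step size $\eta>0$, gradient descent is
$$X^{k+1}=X^k-\eta\,\mathcal P_\Omega\big(X^k{X^k}^\top-M\big)X^k. \tag{1}$$
Let $L\Delta=\Delta X^\top+X\Delta^\top$ for $\Delta\in\mathbb R^{n\times r}$. Its range is the tangent space $T$, and its kernel is $\{XC:C^\top=-C\}$. Let $P$ be the orthogonal projection onto $T$, and let $W(Z)=MZ+ZM$. In operator form, the matrix of [1] is
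$$H=P(I-\eta W\mathcal P_\Omega)P.$$
By [1, Theorem 1], if its spectral radius satisfies $\rho(H)<1$, then (1) converges locally at asymptotic rate $\rho(H)$. Our proofs use only the definition of $H$.

## 3. Global Uniqueness Analysis

**Definition 1.** A *completion* is any real $n\times n$ matrix of rank at most $r$ that agrees with $M$ on $\Omega$. It need not be symmetric.

**Definition 2.** An index set $I$ is *spanning* if the vectors $x_i$, $i\in I$, span $\mathbb R^r$. The pair $(M,\eta)$ is *$c$-spread* if

- (A1) $\eta M_{ii}\le c/r$ for every $i$;
- (A2) $\eta\sum_{i\in I}M_{ii}\le cr$ for every non-spanning $I$.

If every $r$ rows of $X$ are independent, then (A1) implies (A2).

**Theorem 1.** *There is an absolute constant $c>0$ with the following properties.*

*(a) For all $M$, $\Omega$ and $\eta$, we have $\rho(H)\ge\frac13-2\eta\max_iM_{ii}$.*

*(b) If $r\ge2$, the pair $(M,\eta)$ is $c$-spread, and*
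$$\rho(H)\le\frac13+\frac cr,$$
*then $M$ is the only completion.*

*(c) For every $c'>0$ and all sufficiently large $r$, there are a $c'$-spread pair $(M,\eta)$ and a set $\Omega$ of density $O(r^{-1/2})$ such that*
$$\rho(H)\le\frac13+\frac{10}r,$$
*while a second PSD completion differs from $M$ in every unobserved entry.*

**Remark 1.** The hypotheses of (b) concern the matrix to which gradient descent has converged, so they require no knowledge of the ground truth. For generic matrices, weaker hypotheses suffice [9]. Part (b) has no exceptional set. Its proof gives a very small $c$, which we do not optimize.

**Remark 2.** Neither (A2) nor $r\ge2$ can be dropped. Let $M$ be block diagonal with $r$ all-ones blocks of even size $m$. In each diagonal block, observe two disjoint principal submatrices of size $m/2$. In the other blocks, observe an $m/2$-regular graph with nontrivial eigenvalues $o(m)$. The Hessian splits over pairs of blocks, and its eigenvalues on $(\ker L)^\perp$ lie in $[m/2-o(m),m]$. Thus $\eta=4/(3m)$ gives (A1) and $\rho(H)\to1/3$. However, negating the rows of $X$ in one half of a block gives another completion.

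A rate near $1/3$ forces $\lambda_1\approx\lambda_r$, as we shall see. The next result allows any eigenvalues.

**Theorem 2.** *Suppose that, for some $p>0$,*
$$\Big|\,p^{-1}\|\mathcal P_\Omega Z\|_F^2-\|Z\|_F^2\Big|\le\delta\|Z\|_F^2\qquad\text{for all }Z\in T. \tag{2}$$
*Put $\nu=\max_i\ell_i\,|p^{-1}\mathbf 1_{(i,i)\in\Omega}-1|$. If $30r\delta+8\nu\le1$, then $M$ is the only completion. For all large $r$, uniqueness can fail with $\delta\le14/r$ and $\nu\le2^{4-r}$.*

Our starting point is the Hessian form
$$q(\Delta,\Delta')=\tfrac12\langle\mathcal P_\Omega L\Delta,L\Delta'\rangle,\qquad q(\Delta)=q(\Delta,\Delta).$$
Let $\alpha\le\beta$ be its extreme eigenvalues on $(\ker L)^\perp$. Write $d_i$ for the rows of $\Delta$, and put $D_i=\sum_{j:(i,j)\in\Omega}x_jx_j^\top$. The lemmas and Theorem 2 are proved in the Appendix.

**Lemma 1.**

1. *$\rho(H)=\max\{|1-\eta\alpha|,|1-\eta\beta|\}$.*
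2. *$\alpha$ and $\beta$ are the extreme values of $\|\mathcal P_\Omega Z\|_F^2/\langle Z,W^{-1}Z\rangle$ over nonzero $Z\in T$, where $W$ is inverted on $T$.*
3. *For symmetric $S$, we have $q(XS,\Delta)=2\sum_id_i^\top D_iSx_i$.*
4. *$(\alpha-3M_{ii})I\preceq D_i\preceq\beta I$ for every $i$.*

Taking $S=I$ and $\Delta=X$ gives $\beta\ge2\alpha-6\max_iM_{ii}$. Since $\eta\alpha\ge1-\rho(H)$ and $\eta\beta\le1+\rho(H)$, this proves Theorem 1(a).

Conversely, if $\lambda_1=\lambda_r$ and (2) holds, then $\eta=2/(3p\lambda_1)$ gives $\rho(H)\le1/3+4\delta/3$. Random sampling of an incoherent matrix makes $\delta$ small [2], so the rate in Theorem 1(b) can be reached with sparse sampling sets.

### 3.1. A challenge in extracting information from the rate

A rate near $1/3$ says that $\beta/\alpha$ is at most about two. To rule out another completion, we need to control the sampling set to relative accuracy $1/r$. The first step is to observe that the inequality behind Theorem 1(a) must be almost tight.

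**Lemma 2.** *Assume the hypotheses of Theorem 1(b), with $c$ small. There are $\lambda\ge1/4$ and $0<\epsilon=O(c/r)$ for which the following holds. Let $q,\alpha,\beta,D_i$ now refer to the matrix $\lambda UU^\top$, and set*
$$\xi=r\epsilon,\qquad a=1-4\epsilon,\qquad \omega_{ij}=\lambda\mathbf 1_{(i,j)\in\Omega},$$
$$N_i=D_i-aI,\qquad N(\Delta)=\sum_id_i^\top N_id_i.$$

1. *$1-\epsilon\le\alpha\le\beta\le2+\epsilon$, and $N_i\succeq0$.*
2. *$N(US)\le5\epsilon\|S\|_F^2$ for symmetric $S$, and $\sum_i\ell_i\operatorname{tr}N_i\le10\xi r$.*
3. *$\lambda\ell(I)\le\xi r$ for every non-spanning $I$.*
4. *$\|Z\|_F^2\le4\sum_{i,j}\omega_{ij}Z_{ij}^2$ for all $Z\in T$.*

Lemmas 3, 5 and 7 below use these hypotheses and this notation. Note that $\xi=O(c)$ can be made as small as we wish.

The next lemma shows that the sampling weights behave like the constant $1$, except on pairs of nearly parallel rows.

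**Lemma 3.** *For every integer $k\ge1$ and all Euclidean vectors $f_i,f'_j$ of norm at most one,*
$$\Big|\sum_{i,j}\ell_i\ell_j(\omega_{ij}-1)(1-t_{ij}^{2k})\,f_i\cdot f_j'\Big|=O\big(k\sqrt\xi\,r\big).$$

We test the Hessian on random directions, a device used for stiffness matrices in [12]. Random rotations give one side of the estimate. For the other side, we use spherical gradients of random polynomials of increasing degree and chain the resulting inequalities.

### 3.2. Integrating the rank constraint

Let $M'$ be a completion and put $E=M'-M$. Then $E$ has rank at most $2r$ and vanishes on $\Omega$. Since $E$ may be very coherent, we first rescale its columns. The following is a slight refinement of the reweighting theorem of Cohen et al. [13, Theorem 2].

**Lemma 4.** *Let $\kappa>0$. Let $V\subseteq\mathbb R^n$ have leverage scores $\tau_j$, with $\tau_j=0$ whenever $\ell_j=0$. There are a set $J\subseteq\{j:\tau_j>0\}$ and a diagonal matrix $0\preceq G\preceq I$, with $G_{jj}=1$ outside $J$, such that*
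$$\kappa\ell(J)\le\sum_{j\in J}\tau_j$$
*and the leverage scores of $GV$ are at most $\kappa\ell_j$.*

Combining rescaling with a spectral estimate goes back to Forster [14]. We do so after separating nearly parallel rows from the comparison by random hyperplanes, as in [15]. This produces a large zero submatrix of $E$. Write $\pi_{ij}=\ell_i\ell_j(1-t_{ij}^2)$.

**Lemma 5.** *If $c$ is small enough, there are $R,Q$ with $E[R,Q]=0$ and $\sum_{i\in R,j\in Q}\pi_{ij}\ge r^2/16$.*

It remains to enlarge this submatrix.

**Lemma 6.** *Let $E[R,Q]=0$. If $R$ and $\{j\in Q:(i,j)\in\Omega\}$ are spanning, then $E[\{i\},Q]=0$. The same holds with rows and columns exchanged.*

**Lemma 7.** *If $c$ is small enough, the conclusion of Lemma 5 implies $E=0$.*

Lemmas 5 and 7 prove Theorem 1(b).

### 3.3. Tightness of the bound on the rate

Let $k=4\lfloor r/4\rfloor\ge16$. Let $\mathcal Y$ consist of the vectors in $\{\pm1\}^k$ with an even number of negative entries. Index the rows by $(b,y)\in\{1,\dots,r\}\times\mathcal Y$, and define
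$$x_{(b,y)}=e_b,\qquad x'_{(b,y)}=y/2.$$
Let $M$ and $M'$ be the two Gram matrices. Each has constant diagonal and equal nonzero eigenvalues, and their column spaces are orthogonal. Observe exactly the entries on which they agree:
$$\Omega=\{(i,j):M_{ij}=M'_{ij}\}.$$

**Lemma 8.** *Put $n_0=\binom{k}{k/2}$, $p=2^{1-k}n_0$ and $\eta=2/(3n_0)$. Then $\Omega$ has density at most $p$, condition (2) holds with $\delta=13/k$ and $\nu=2^{1-k}$, and $\rho(H)\le1/3+9/k$. Moreover, there are arbitrarily small perturbations of the two factors that preserve $M'-M$ and give*
$$\eta M_{ii}\le2/n_0,\qquad \eta\sum_{i\in I}M_{ii}=O(\sqrt r)\quad\text{for all non-spanning }I.$$

We have $k\ge r-3$ and $p=\Theta(r^{-1/2})$, and $\rho(H)$ is continuous on rank-$r$ matrices. Lemma 8 therefore proves Theorem 1(c) and the last assertion of Theorem 2. If $M'$ is the ground truth, then gradient descent started near $M$ converges at almost the best possible rate and gets every missing entry wrong.

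## 4. Conclusion and Future Work

The exact local rate of gradient descent carries global information. For well-spread matrices, a rate within $c/r$ of $1/3$ certifies uniqueness, while a rate within $10/r$ does not. Near-isometry on the tangent space has a threshold of the same order. We leave open the optimal constants, a version for noisy observations, and whether the example can be chosen with every $r$ rows independent.

## 5. Appendix

### 5.1. Proof of Lemma 1

On symmetric matrices, $L^*Z=2ZX$ and $LL^*=2W$. The form $q$ is represented by $K=\frac12L^*\mathcal P_\Omega L$, so $HL=L(I-\eta K)$. Since $H$ vanishes on $T^\perp$, part 1 follows.

If $\Delta\perp\ker L$ and $Z=L\Delta$, then $\|\Delta\|_F^2=\frac12\langle Z,W^{-1}Z\rangle$. This gives part 2. Part 3 follows from $[L(XS)]_{ij}=2x_i^\top Sx_j$ and the symmetry of $\Omega$.

For a unit vector $w$,
$$q(e_iw^\top)=w^\top D_iw+\mathbf 1_{(i,i)\in\Omega}(w\cdot x_i)^2.$$
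This is at most $\beta$. It is at least $\alpha(1-\ell_i)$, because every matrix in $\ker L$ has its columns in the range of $U$. In part 2, take $Z$ to be the projection onto the last column of $U$. This gives $\alpha\le2\lambda_r$, and hence $\alpha\ell_i\le2M_{ii}$. Part 4 follows. ∎

### 5.2. Proof of Lemma 2

The hypotheses depend only on $\eta M$ and $\Omega$, so we may rescale to $\eta=2/3$. With $\epsilon=3c/(2r)$, they give
$$1-\epsilon\le\alpha\le\beta\le2+\epsilon,\qquad M_{ii}\le\epsilon,\qquad\sum_{i\in I}M_{ii}\le\epsilon r^2 \tag{3}$$
for non-spanning $I$.

For the moment, define $N_i=D_i-aI$ using $M$ itself. Lemma 1 gives $N_i\succeq0$ and, for symmetric $S$,
$$N(XS)=\tfrac12q(XS)-a\|XS\|_F^2\le5\epsilon\|XS\|_F^2. \tag{4}$$
Take $S=ww^\top$, where $w$ is standard Gaussian in an $m$-dimensional subspace with projection $\Pi$. We have $\mathbb E|w|^4=m(m+2)$ and
$$\mathbb E\big[(w\cdot x_i)^2w^\top N_iw\big]=|\Pi x_i|^2\operatorname{tr}(\Pi N_i)+2x_i^\top\Pi N_i\Pi x_i.$$
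Therefore
$$\sum_i|\Pi x_i|^2\operatorname{tr}(\Pi N_i)\le5\epsilon\lambda_1m(m+2). \tag{5}$$
Apply this to the span of $e_1$ and $e_r$. By the symmetry of $\Omega$,
$$a\lambda_1\le\sum_ix_{i1}^2(D_i)_{rr}=\sum_ix_{ir}^2(D_i)_{11}\le a\lambda_r+40\epsilon\lambda_1.$$
Thus, with $\lambda=\lambda_1$,
$$M\preceq\lambda UU^\top\preceq(1+O(\epsilon))M.$$
The corresponding operators $W$ obey the same comparison. By Lemma 1(2), the inequalities (3) hold for $\lambda UU^\top$ after $\epsilon$ is multiplied by an absolute constant.

Now repeat the derivation of $N_i\succeq0$, (4) and (5) for $\lambda UU^\top$, taking $\Pi=I$. Since $r(r+2)\le2r^2$, this proves parts 1–3. Finally, $\lambda\ge\alpha/2\ge1/4$, and part 4 follows from Lemma 1(2) and $W\preceq2\lambda I$. ∎

### 5.3. Proof of Lemma 3

Put $h_{ij}=\omega_{ij}-1$ and
$$\Phi(\Delta)=\sum_{i,j}h_{ij}(d_i\cdot u_j)(d_j\cdot u_i).$$

**Step 1: a lower bound on $\Phi$.** Decompose $\Delta=US+UC+\Gamma$, with $S$ symmetric, $C$ skew-symmetric and $U^\top\Gamma=0$. Expanding $q$ and using $\operatorname{tr}\big((U^\top\Delta)^2\big)=\|S\|_F^2-\|C\|_F^2$ gives
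$$q(\Delta)=a\|\Delta\|_F^2+N(\Delta)+\|S\|_F^2-\|C\|_F^2+\Phi(\Delta).$$
On the other hand, $UC$ lies in the kernel of $q$, and $\Gamma$ is orthogonal to that kernel. Lemma 1(3) and Cauchy–Schwarz for the PSD form $N$ give
$$\begin{aligned}
q(\Delta)&=2q(US,\Delta)-q(US)+q(\Gamma)\\
&=2a\|S\|_F^2+4N(US,\Delta)-2N(US)+q(\Gamma)\\
&\ge2a\|S\|_F^2+a\|\Gamma\|_F^2-4N(US)-2N(\Delta).
\end{aligned}$$
Comparing the two expressions and using Lemma 2(2), we obtain
$$\Phi(\Delta)\ge-24\epsilon\|\Delta\|_F^2-3N(\Delta). \tag{6}$$

Let $g_i\in\mathbb R^r$ be random vectors with $\mathbb Eg_ig_i^\top\preceq I$. For each coordinate $b$ of the vectors $f_i$, apply (6) to $d_i=f_{ib}\sqrt{\ell_i}\,g_i$. Summing over $b$ and taking expectations yields
$$\sum_{i,j}\ell_i\ell_jh_{ij}(f_i\cdot f_j)\,\mathbb E\big[(g_i\cdot v_j)(g_j\cdot v_i)\big]\ge-s,\qquad s=54\xi r. \tag{7}$$

**Step 2: two choices of $g_i$.** Define
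$$\gamma_l=\sum_{i,j}\ell_i\ell_jh_{ij}(1-t_{ij}^2)\,t_{ij}^{2l}\,f_i\cdot f_j.$$
First take $g_i=Cv_i$, where $C$ is skew-symmetric with independent standard Gaussian entries above the diagonal. Then $\mathbb Eg_ig_i^\top=I-v_iv_i^\top$, and the expectation in (7) is $-(1-t_{ij}^2)$. Hence $\gamma_0\le s$.

Next let $A$ be a tensor of order $m\ge2$ with independent standard Gaussian entries. Define $g_i$ by
$$g_i\cdot w=\frac1{\sqrt m}\sum_{b=1}^m\Big\langle A,\ v_i^{\otimes(b-1)}\otimes\big(w-(w\cdot v_i)v_i\big)\otimes v_i^{\otimes(m-b)}\Big\rangle.$$
The $m$ tensors paired with $A$ are orthogonal, so again $\mathbb Eg_ig_i^\top=I-v_iv_i^\top$.

Write $t=t_{ij}$ and expand $m\,\mathbb E[(g_i\cdot v_j)(g_j\cdot v_i)]$. Each of the $m$ pairs of equal slots contributes $-t^m(1-t^2)$. Each of the $m(m-1)$ other pairs contributes $t^{m-2}(1-t^2)^2$. The expectation in (7) is therefore
$$(1-t^2)\big((m-1)t^{m-2}-mt^m\big).$$
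With $m=2l$, inequality (7) becomes $(2l-1)\gamma_{l-1}-2l\gamma_l\ge-s$. Equivalently,
$$s-\gamma_{l-1}\le\frac{2l}{2l-1}(s-\gamma_l). \tag{8}$$

**Step 3: chaining.** For $l\ge1$ and $|t|\le1$, we have $(1-t^2)t^{2l-2}\le1/l$. Since $D_i\preceq3I$,
$$|\gamma_l|\le\frac1l\sum_{i,j}(\omega_{ij}+1)(u_i\cdot u_j)^2\le\frac{4r}l.$$
Iterating (8) and using $\prod_{b=1}^l\frac{2b}{2b-1}\le2\sqrt l$ gives
$$s-\gamma_0\le2\sqrt l\,(s+4r/l).$$
Take $l=\lceil1/\xi\rceil$. Together with $\gamma_0\le s$, this gives $|\gamma_0|=O(\sqrt\xi\,r)$.

Applying this bound to $(f_i+f_i')/2$ and $(f_i-f_i')/2$ and subtracting proves the lemma for $k=1$. For general $k$, apply that case to $f_i\otimes v_i^{\otimes2l}$ and $f_j'\otimes v_j^{\otimes2l}$, and sum over $0\le l<k$. ∎

### 5.4. Proof of Lemma 4

Let $z_j$ be the rows of an orthonormal basis of $V$, and discard those that are zero. For $s>0$, minimize
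$$\log\det A-\kappa\sum_j\ell_j\log w_j,\qquad A=sI+\sum_jw_jz_jz_j^\top,$$
over $0<w_j\le1$. A minimizer exists because the objective diverges when any $w_j\to0$.

At a minimizer, put $\sigma_j=w_jz_j^\top A^{-1}z_j$ and $J=\{j:w_j<1\}$. Optimality gives $\sigma_j\le\kappa\ell_j$, with equality on $J$. Also $\sum_j\sigma_j\le\dim V$. Since $A\preceq(1+s)I$, we have $\sigma_j\ge\tau_j/(1+s)$ outside $J$.

Let $s\to0$ along a sequence on which $J$ is constant and the weights converge. Then
$$\kappa\ell(J)\le\dim V-\sum_{j\notin J}\tau_j=\sum_{j\in J}\tau_j.$$
The inequalities $w_j(z_j\cdot y)^2\le\kappa\ell_j\,y^\top Ay$ hold for all $y$ and pass to the limit. They give the required leverage bounds for $G_{jj}=\sqrt{w_j}$. ∎

### 5.5. Proof of Lemma 5

Let $g,g'$ be independent standard Gaussian vectors. Let $R_0$ and $Q_0$ be the sets on which $(g\cdot u_i)(g'\cdot u_i)$ is positive and negative, respectively. For nonzero $u_i,u_j$, put $\phi=\arccos(t_{ij})/\pi$. Each hyperplane separates them with probability $\phi$, so
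$$\tfrac14\sqrt{1-t_{ij}^2}\le\Pr(i\in R_0,\ j\in Q_0)=\phi(1-\phi)\le\sqrt{1-t_{ij}^2}.$$
By Jensen's inequality and $r\ge2$,
$$\mathbb E\sum_{R_0\times Q_0}\pi_{ij}\ge\frac{r^2}4\Big(1-\frac1r\Big)^{3/2}\ge\frac{r^2}{12}. \tag{9}$$
Since $\sqrt{1-t^2}\,t^{2k-2}\le k^{-1/2}$, we also have
$$\mathbb E\sum_{R_0\times Q_0}\ell_i\ell_jt_{ij}^{2k}\le\frac r{\sqrt k}. \tag{10}$$

Apply Lemma 4 to the row space $V$ of $E[R_0,Q_0]$, extended by zeros. It gives $G$ and $J$ with $\ell(J)\le2r/\kappa$. Let $B$ be an orthonormal basis of $GV$, with rows $b_j$.

Let $I\subseteq R_0$ index the rows that remain nonzero after reweighting. For $i\in I$, the reweighted row is a nonzero multiple of $Bw_i$ for some unit vector $w_i$. Thus $w_i\cdot b_j=0$ on $\Omega$, and $\sum_j(w_i\cdot b_j)^2=1$.

Use Lemma 3 with
$$f_i=w_i\otimes w_i\quad(i\in I),\qquad f_j'=\frac{b_j\otimes b_j}{\kappa\ell_j}\quad(j\in Q_0),$$
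and with all other vectors zero. Since $\omega_{ij}f_i\cdot f_j'=0$ for all $i,j$, we get
$$\frac{\ell(I)}\kappa\le O(k\sqrt\xi\,r)+\sum_{R_0\times Q_0}\ell_i\ell_jt_{ij}^{2k}.$$

Set $R=R_0\setminus I$ and $Q=Q_0\setminus J$. Then $E[R,Q]=0$. The deletions reduce the sum of $\pi_{ij}$ by at most $r(\ell(I)+\ell(J))$. By (9) and (10),
$$\mathbb E\sum_{R\times Q}\pi_{ij}\ge r^2\Big(\frac1{12}-\frac2\kappa-\frac\kappa{\sqrt k}-O(\kappa k\sqrt\xi)\Big).$$
Choose $\kappa$ large, then $k$ large, and then $c$ small, all independently of $r$. The right side is then at least $r^2/16$, so some outcome has the required property. ∎

### 5.6. Proof of Lemma 6

Both $R$ and $Q$ are spanning, so $M'[R,Q]=M[R,Q]$ has rank $r$. Since $M'$ has rank at most $r$, each of its rows restricted to $Q$ has the form $(w\cdot u_j)_{j\in Q}$. The same is then true of $E$. In row $i$ of $E$, the observed zeros force $w=0$. Transposing gives the statement for columns. ∎

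### 5.7. Proof of Lemma 7

Enlarge $R$ and $Q$ to a maximal pair with $E[R,Q]=0$. We have $\ell(R),\ell(Q)\ge r/16$. For small $\xi$, both sets are therefore spanning by Lemma 2(3). Maximality, Lemma 6 and Lemma 2(3) give
$$\sum_{j\in Q}\omega_{ij}\ell_j\le\xi r\quad(i\notin R),\qquad\sum_{i\in R}\omega_{ij}\ell_i\le\xi r\quad(j\notin Q).$$
Let $F=(R\cap Q)^c$. Call $(i,j)$ *exceptional* if $\mathbf 1_R(i)\ne\mathbf 1_Q(j)$ or $\mathbf 1_R(j)\ne\mathbf 1_Q(i)$. Then
$$\sum_{(i,j)\text{ exceptional}}\omega_{ij}\ell_i\ell_j\le4\xi r\,\ell(F). \tag{11}$$

For scalars $f_i$ and an $r\times r$ matrix $A$, the matrix with entries $(f_i\pm f_j)\,u_i^\top(A\pm A^\top)u_j$ belongs to $T$. Apply Lemma 2(4) and average over standard Gaussian $A$. For either choice of sign,
$$\sum_{i,j}\ell_i\ell_j(1\pm t_{ij}^2)(f_i\pm f_j)^2\le4\sum_{i,j}\omega_{ij}\ell_i\ell_j(1\pm t_{ij}^2)(f_i\pm f_j)^2. \tag{12}$$

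First take the plus sign and $f=\mathbf 1_R-\mathbf 1_Q$. The left side is at least $2r\,\ell(R\triangle Q)$. Only exceptional pairs contribute to the right side, which is at most $128\xi r^2$ by (11). Hence $\ell(R\triangle Q)\le64\xi r$.

Put $\Sigma=\sum_{j\notin F}u_ju_j^\top$. For small $\xi$,
$$\frac{r^2}{32}\le\frac{r^2}{16}-r\,\ell(R\triangle Q)\le\sum_{i,j\notin F}\pi_{ij}=(\operatorname{tr}\Sigma)^2-\|\Sigma\|_F^2\le2r\big(\operatorname{tr}\Sigma-\|\Sigma\|_2\big).$$
It follows that, for every $i$,
$$\sum_{j\notin F}\pi_{ij}=\ell_i\big(\operatorname{tr}\Sigma-v_i^\top\Sigma v_i\big)\ge\frac{\ell_ir}{64}.$$

Now take the minus sign and $f=\mathbf 1_F$ in (12). Again only exceptional pairs contribute to the right side, so
$$\frac r{32}\ell(F)\le16\xi r\,\ell(F).$$
For small $\xi$, this forces $\ell(F)=0$. Thus $R$ and $Q$ contain every index with $u_i\ne0$. Since every $D_i$ is positive definite, Lemma 6 and maximality show that they contain all indices. ∎

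### 5.8. Proof of Lemma 8

Let $m=|\mathcal Y|=2^{k-1}$. In an off-diagonal block, $\Omega$ is the graph $y\cdot y'=0$. In a diagonal block, it is the graph $y\cdot y'=4$. These are Cayley graphs on $\mathcal Y$, of degrees $n_0$ and $n_4=\binom k{k/2-2}$, and
$$1\ge\frac{n_4}{n_0}=\frac{k(k-2)}{(k+2)(k+4)}\ge1-\frac8k.$$
In particular, $\Omega$ has density at most $p$.

**Eigenvalues.** Fix $z\in\{0,4\}$, and let $\zeta$ be a uniform sign vector with coordinate sum $z$. On $\mathcal Y$, complementary sets of coordinates define the same character. The nontrivial normalized eigenvalues are therefore $\mu_s=\mathbb E[\zeta_1\cdots\zeta_s]$ for $1\le s\le k/2$. Multiplying by $\sum_b\zeta_b=z$ gives
$$(k-s)\mu_{s+1}=z\mu_s-s\mu_{s-1}.$$
Both $\mu_1=z/k$ and $\mu_2=(z^2-k)/(k(k-1))$ have absolute value at most $4/k$. The recurrence preserves this bound for $2\le s\le k/2-2$. The last step loses a factor of at most $(k+6)/(k+2)<5/4$. Thus $|\mu_s|\le5/k$ throughout.

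**The rate.** On each block, a matrix $Z\in T$ has the form $c_0+f(y)+g(y')$, with $f$ and $g$ of mean zero. Its mean square over all pairs is $c_0^2+\mathbb Ef^2+\mathbb Eg^2$. Its mean square over the edges differs from this by at most $(5/k)(\mathbb Ef^2+\mathbb Eg^2)$. Hence
$$(1-13/k)\|Z\|_F^2\le p^{-1}\|\mathcal P_\Omega Z\|_F^2\le(1+5/k)\|Z\|_F^2.$$
No diagonal entry is observed, so $\nu=1/m$. On $T$ we have $mI\preceq W\preceq2mI$. Lemma 1 gives $\alpha\ge(1-13/k)n_0$ and $\beta\le2(1+5/k)n_0$, and therefore $\rho(H)\le1/3+9/k$.

**The perturbation.** For a small $r\times k$ matrix $\Theta$, put
$$\tilde x_i=(I-\Theta\Theta^\top)^{-1/2}(x_i+\Theta x_i'),\qquad\tilde x_i'=(I-\Theta^\top\Theta)^{-1/2}(x_i'+\Theta^\top x_i).$$
Expanding shows that this hyperbolic rotation preserves $x_i\cdot x_j-x_i'\cdot x_j'$. For small $\Theta$, we have $|\tilde x_i|^2\le2$, which gives the diagonal bound.

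Suppose $r$ of the vectors $(x_i,x_i')$ are independent, and collect their two parts as the columns of $Z_1$ and $Z_2$. The polynomial $\det(Z_1+\Theta Z_2)$ is nonzero. Indeed, $Z_2$ is injective on $\ker Z_1$, so we may choose $\Theta$ to be injective on $Z_2\ker Z_1$, with range complementary to that of $Z_1$. Fix an arbitrarily small $\Theta$ at which none of these finitely many polynomials vanishes.

If $I$ is non-spanning for the vectors $\tilde x_i$, then the vectors $(x_i,x_i')$, $i\in I$, span a space of dimension at most $r-1$. Suppose $I$ meets $s$ blocks. The projection of this space onto its first part has dimension $s$. Within each block, the vectors $y$ therefore lie in an affine space of dimension at most $r-1-s$. Such a space contains at most $2^{r-1-s}$ sign vectors, since that many coordinates determine a point. Thus
$$|I|\le s2^{r-1-s}\le2^{r-2}\le4m,$$
and $\eta\sum_{i\in I}|\tilde x_i|^2=O(m/n_0)=O(\sqrt r)$. ∎

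### 5.9. Proof of Theorem 2

In this proof, put $h_{ij}=p^{-1}\mathbf 1_{(i,j)\in\Omega}-1$ and
$$\sigma=\max_i\Big\|\sum_jh_{ij}u_ju_j^\top\Big\|_2,\qquad\theta=\Big\|\big(\sqrt{\ell_i}\,h_{ij}\sqrt{\ell_j}\big)_{i,j}\Big\|_2.$$

**Step 1: bounds on $\sigma$ and $\theta$.** By (2), the quadratic form
$$\tfrac12\sum_{i,j}h_{ij}(d_i\cdot u_j+u_i\cdot d_j)^2$$
has norm at most $2\delta$. Its diagonal blocks are $\sum_jh_{ij}u_ju_j^\top+h_{ii}u_iu_i^\top$, so $\sigma\le2\delta+\nu<1$.

Its off-diagonal part has blocks $h_{ij}u_ju_i^\top$ and norm at most $4\delta$. Evaluate that part bilinearly on $d_i=f_iv_{ib}e_l$ and $d_j'=f_j'v_{jl}e_b$, where $f_i,f'_j$ are scalars. Summing over $1\le b,l\le r$ and using Cauchy–Schwarz gives
$$\Big|\sum_{i\ne j}h_{ij}\sqrt{\ell_i\ell_j}\,f_if_j'\Big|\le4r\delta\,|f|\,|f'|.$$
Hence $\theta\le4r\delta+\nu$, and the hypothesis gives $7\theta\le1-\sigma$.

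**Step 2: a minimal cover.** Let $M'$ be a completion and $E=M'-M$. Call $(I,J)$ a *cover* if $E[I^c,J^c]=0$. Choose a cover of least weight $m=\ell(I)+\ell(J)$, and include all indices with $\ell_i=0$ in both sets. After transposing if necessary, $\ell(J)\le m/2$.

Let $V$ be spanned by the columns of $U$ and the rows of $M'$, with the coordinates in $J$ set to zero. The rows of $U$ outside $I$ have rank at least $r-\ell(I)$, because their Gram matrix has norm at most one and trace $r-\ell(I)$. Let $r'$ be the rank of the rows of $U$ outside $J$. By Sylvester's inequality, $M'[I^c,J^c]=M[I^c,J^c]$ has rank at least $r'-\ell(I)$. Its row space lies in both of the spaces that generate $V$, whose dimensions are $r'$ and at most $r$. Thus
$$\dim V\le r+\ell(I).$$
Outside $J$, the leverage scores of $V$ are at least $\ell_j$. Lemma 4 with $\kappa=9$ gives $G$ and $J'\subseteq J^c$ with
$$9\ell(J')\le\dim V-\ell\big((J\cup J')^c\big)\le m+\ell(J').$$
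So $\ell(J')\le m/8$.

**Step 3: a lighter cover.** Let $B$ be an orthonormal basis of $GV$, with rows $b_j$, and put $c_j=B^\top Uu_j$. The space $GV$ contains the columns of a matrix obtained from $U$ by shrinking only the rows in $J\cup J'$. Hence $\|B^\top U\|_F^2\ge r-\ell(J\cup J')$, and
$$\sum_j|b_j-c_j|^2=\dim(GV)-\|B^\top U\|_F^2\le\frac{9m}8.$$
Put $C_j=b_jb_j^\top-c_jc_j^\top$. Then
$$\|C_j\|_F\le|b_j+c_j|\,|b_j-c_j|\le4\sqrt{\ell_j}\,|b_j-c_j|.$$
By the definition of $\theta$,
$$\sum_i\ell_i\Big\|\sum_jh_{ij}C_j\Big\|_F^2\le\theta^2\sum_{j:\ell_j>0}\frac{\|C_j\|_F^2}{\ell_j}\le18\theta^2m. \tag{13}$$

Consider
$$F_i=\frac1p\sum_{j:(i,j)\in\Omega}b_jb_j^\top=I+\sum_jh_{ij}c_jc_j^\top+\sum_jh_{ij}C_j.$$
The middle term has spectral norm at most $\sigma$. If $F_i$ is singular, the last term therefore has norm at least $1-\sigma$. By (13), the set $I'$ of such indices satisfies $\ell(I')\le18m/49$.

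Take $i\notin I'$. Set the coordinates of row $i$ of $E$ in $J$ to zero and reweight by $G$. The result is a vector $Bw$ that vanishes at the observed positions. Thus $F_iw=0$, and so $w=0$. Hence $(I',J\cup J')$ is a cover, and minimality gives
$$m\le\Big(\frac{18}{49}+\frac12+\frac18\Big)m=\frac{389}{392}\,m.$$
Therefore $m=0$, so $E_{ij}=0$ whenever $u_i$ and $u_j$ are nonzero. Since $\sigma<1$, the observed positions in each row form a spanning set. Lemma 6, applied first to rows and then to columns, gives $E=0$. ∎

## References

[1] T. Vu and R. Raich, "Exact linear convergence rate analysis for low-rank symmetric matrix completion via gradient descent," arXiv:2102.02396, 2021.

[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, 2009.

[3] S. Bhojanapalli and P. Jain, "Universal matrix completion," *Proc. ICML*, 2014.

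[4] S. P. Burnwal and M. Vidyasagar, "Deterministic completion of rectangular matrices using asymmetric Ramanujan graphs: Exact and stable recovery," arXiv:1908.00963, 2019.

[5] H. Lee, R. Mazumder, Q. Song, and J. Honorio, "Matrix completion from general deterministic sampling patterns," arXiv:2306.02283, 2023.

[6] M.-F. Balcan, Y. Liang, D. P. Woodruff, and H. Zhang, "Matrix completion and related problems via strong duality," arXiv:1704.08683, 2017.

[7] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2010.

[8] D. L. Pimentel-Alarcón, N. Boston, and R. D. Nowak, "A characterization of deterministic sampling patterns for low-rank matrix completion," arXiv:1503.02596, 2015.

[9] B. Jackson, T. Jordán, and S. Tanigawa, "Unique low rank completability of partially filled matrices," *J. Combin. Theory Ser. B*, vol. 121, 2016.

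[10] T. Jordán and S. Tanigawa, "Rigidity of random subgraphs and eigenvalues of stiffness matrices," *SIAM J. Discrete Math.*, vol. 36, 2022.

[11] A. Shapiro, Y. Xie, and R. Zhang, "Matrix completion with deterministic pattern: A geometric perspective," arXiv:1802.00047, 2018.

[12] A. Lew, E. Nevo, Y. Peled, and O. E. Raz, "Rigidity expander graphs," arXiv:2304.01306, 2023.

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," arXiv:1408.5099, 2014.

[14] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. System Sci.*, vol. 65, 2002.

[15] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, vol. 42, 1995.
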